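# The Hiding Identification Capacity of the Classical-Quantum Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simultaneous identification code lets the receiver measure first and choose the question later. We ask whether the senders can prevent this. We call a code *hiding* if every fixed measurement is nearly blind to all but a bounded number of each sender's messages. For discrete memoryless classical-quantum multiple access channels with any number of senders, we show that the hiding identification capacity region is the part of the transmission capacity region in which certain *exposed* senders have rate zero. These senders are characterized by a quadratic identity among the output states. As the false identification probability $\lambda$ tends to zero, the number of messages visible to one measurement can be held to $\lambda^{-1-o(1)}$ at all sufficiently large blocklengths, and this power is optimal. For one sender, we also determine the single-letter trade-off between positive rates and positive exponents of $\lambda$.

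## 1 Introduction

In identification, the receiver holds a candidate message and has to decide only whether it was the one sent. Rudolf Ahlswede and Gunter Dueck showed that randomized encoders then support doubly exponentially many messages [1].

With a quantum output, different candidates may require incompatible measurements. Peter Löber therefore introduced simultaneous codes, in which one measurement serves every candidate [3]. For a memoryless classical-quantum channel with one sender, Ahlswede and Andreas Winter proved that this restriction costs no rate [4]. Holger Boche and Stephen Diadamo equated the simultaneous identification region for two senders with the transmission region [5].

Here we ask the opposite question. *Which senders can force the receiver to know the candidate before measuring, and at what price?* Each candidate should still be testable, but a measurement fixed in advance should give almost the same statistics for all except a few messages. A party without quantum memory then cannot record the output and search it later.

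For discrete memoryless channels, we show that a sender either cannot do this at all or can do it without loss of rate. The answer depends on the other senders. A sender whose outputs commute for every fixed input of the others may still be able to hide, and two channels on which a sender has hiding capacity zero may together give that sender positive hiding capacity. For one sender, we find the price in reliability. An identification rate $R>0$ and a false identification exponent $E>0$ are compatible with hiding exactly when
$$R+2E\le\chi(p),\qquad E\le\chi(p)-I_{\rm acc}(p)$$
for some input distribution $p$. Here $\chi$ is the Holevo information and $I_{\rm acc}$ is the accessible information. The first inequality is the quantum form of a law from [1], and the second is the cost of hiding.

The closest earlier work is that of Dmitry Gavinsky and Tsuyoshi Ito, who introduced hiding fingerprints [6]; see also [7]. They consider one sender who prepares arbitrary states of noiseless qubits. Our senders choose only classical inputs to a given noisy channel. The underlying effect is information locking [8]. For Haar-random encodings, information stays locked almost until it becomes decodable [9], and our threshold $1/\lambda$ is an analogue of this. The difference $\chi-I_{\rm acc}$ appears in other locking problems [10, 11]. Our dichotomy resembles that for identification over wiretap channels [12, 13], although here the adversary receives the same state as the legitimate receiver.

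We first review transmission and analyze the algebraic condition on the senders. We then define hiding codes and state the theorems. Achievability uses the two-block construction of Ahlswede and Dueck [2], as in [5], with a locked code in the second block. The converse of [5] concerns simultaneous codes, so we include one for unrestricted codes. It follows the resolvability approach of Te Sun Han and Sergio Verdú [14] and Yossef Steinberg [15], but does not use the lemma of [15] in which a gap has been reported (see [16]).

## 2 Review of Message Transmission

Alphabets and POVMs are finite, Hilbert spaces are finite dimensional, and $\log$ has base two. The states on $\mathcal H$ form the set $\mathcal S(\mathcal H)$. A *test* is an operator between $0$ and $\mathbb 1$. We write $\{A>B\}$ for the projection onto the positive eigenspace of $A-B$.

**Definition 2.1 (Channel).** A discrete memoryless classical-quantum multiple access channel (DM-CQ-MAC) with $K\ge1$ senders is generated by a map
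$$W:\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K\to\mathcal S(\mathcal H).$$
Its $k$-fold use is $W^k(x^k)=\bigotimes_{t=1}^kW(x(t))$. For $K=1$ we call it a CQ channel.

**Definition 2.2 (Transmission capacity region).** A code of length $k$ consists of words $c_i(u_i)\in\mathcal X_i^k$, for $u_i\in[L_i]$, and a POVM $(D_u)$ indexed by $u=(u_1,\dots,u_K)$. Its average error is
$$\bar e=1-\mathbb E_u\operatorname{tr}D_uW^k(c(u)),$$
with $u$ uniform. The region $C(W)$ consists of those $R\in[0,\infty)^K$ such that, for all $\epsilon,\delta>0$ and all large $k$, some code has $\bar e\le\epsilon$ and $L_i\ge2^{k(R_i-\delta)}$ for all $i$.

A single-letter formula for $C(W)$ is given in [17].

**Definition 2.3 (Measured quantities).** For a POVM $F$, put
$$d_F(\rho,\sigma)=\sum_z|\operatorname{tr}F_z(\rho-\sigma)|.$$
For a CQ channel $V$ and an input distribution $p$, put
$$pV=\sum_xp(x)V(x),\qquad \chi(p)=\sum_xp(x)D(V(x)\|pV).$$
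Let $I(p,F)$ be the mutual information between the input and the outcome of $F$, and let $I_{\rm acc}(p)=\sup_FI(p,F)$.

We use the usual entropy inequalities, the Hoeffding, Chernoff and bounded differences inequalities [25], and the following known facts.

**Lemma 2.4 (Standard facts).**

(a) [18, 19] The supremum defining $I_{\rm acc}$ is attained with at most $(\dim\mathcal H)^2$ outcomes. In particular, $I_{\rm acc}$ is continuous. If two states of positive probability do not commute, then $I_{\rm acc}(p)<\chi(p)$.

(b) [20] For tests $S_1,\dots,S_J$ there is a POVM $(D_j)$ with
$$\mathbb 1-D_j\le2(\mathbb 1-S_j)+4\sum_{j'\ne j}S_{j'}.$$

(c) [21] For $A,B\ge0$, $S=\{A>B\}$ and $0<\theta<1$,
$$\operatorname{tr}A(\mathbb 1-S)+\operatorname{tr}BS\le\operatorname{tr}A^{1-\theta}B^\theta.$$
In particular, states satisfy $\operatorname{tr}\sqrt\rho\sqrt\sigma\ge1-\frac12\|\rho-\sigma\|_1$.

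(d) [22] A pinching $\mathcal P$ with $v$ blocks satisfies $A\le v\mathcal P(A)$ for $A\ge0$. A state $\rho$ and a projection $\Pi$ satisfy $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{\operatorname{tr}\rho(\mathbb 1-\Pi)}$.

(e) [23, Theorem 4.12, with symmetrization] Let $y_t$ be i.i.d. bounded random real functions with finitely many realizations, and let $s_t$ be independent uniform signs. Then
$$\mathbb E\sup_e\Big|\sum_t\big(|y_t(e)|-\mathbb E|y_t(e)|\big)\Big|\le4\,\mathbb E\sup_e\Big|\sum_ts_ty_t(e)\Big|.$$

(f) [24, Theorem 6.1.1] Independent centered Hermitian $D\times D$ matrices with $\|A_t\|\le\ell$ and $\|\sum_t\mathbb EA_t^2\|\le w$ satisfy
$$\mathbb E\Big\|\sum_tA_t\Big\|\le\sqrt{2w\ln(2D)}+\tfrac13\ell\ln(2D).$$

## 3 Exposed Senders

For $S\subseteq[K]$, let $\pi_S$ act on pairs $(x,x')\in\mathcal X^2$ by exchanging $x_i$ and $x_i'$ for every $i\in S$. Put $\Psi(x,x')=W(x)W(x')$.

**Definition 3.1 (Exposed sender).** A set $S$ is *classical* if $\Psi\circ\pi_S=\Psi$. A sender is *exposed* if it belongs to some classical set. We write
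$$C^\circ(W)=\{R\in C(W):R_i=0\text{ for every exposed sender }i\}.$$

The set $[K]$ is classical exactly when all outputs commute. Thus the first of two senders is exposed exactly when all outputs commute or
$$W(x,y)W(x',y')=W(x',y)W(x,y')\quad\text{for all }x,x',y,y'.\tag{1}$$

**Lemma 3.2 (One measurement for a classical set).** Let $S$ be classical. There is a projective measurement $\Pi$ on $\mathcal H$ with the following property. Let $\rho,\rho'$ be outputs of $W^k$ for independent senders, where the senders outside $S$ use the same distributions in both cases. Then
$$d_{\Pi^{\otimes k}}(\rho,\rho')=\|\rho-\rho'\|_1.$$

*Proof.* Write $x$ for the inputs in $S$ and $y$ for the remaining inputs, so that (1) holds. Put
$$\alpha_x=\sum_yW(x,y),\qquad\beta_y=\sum_xW(x,y),\qquad\Gamma=\sum_x\alpha_x.$$
All outputs are supported on the support of $\Gamma$, so we may assume that $\Gamma$ is invertible.

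Summing (1) over $y,y'$ shows that the $\alpha_x$ commute. Hence the operators $a_x=\alpha_x\Gamma^{-1}$ are positive and commute. Summing (1) over $x',y'$ gives $W(x,y)=\beta_ya_x$. This product is Hermitian, so $\beta_y$ commutes with $a_x$.

Let $\Pi_j$ project onto the maximal joint eigenspaces of the $a_x$, with eigenvalues $a_x(j)$. Then
$$W(x,y)=\sum_ja_x(j)\,\Pi_j\beta_y\Pi_j.$$
Taking tensor products and averaging gives $\rho-\rho'=\sum_{j^k}c(j^k)B(j^k)$. Here $c(j^k)$ is real, and $B(j^k)\ge0$ is supported on the range of $\Pi_{j_1}\otimes\dots\otimes\Pi_{j_k}$. Both distances equal $\sum_{j^k}|c(j^k)|\operatorname{tr}B(j^k)$. ∎

**Lemma 3.3 (Help from the other senders).** Suppose that sender $i$ is not exposed. There are $n\le2^K$ and distributions $Q_j$ on $\mathcal X_j^n$, for $j\ne i$, such that the CQ channel
$$V(x_i)=\sum_{(x_j)_{j\ne i}}\ \prod_{j\ne i}Q_j(x_j)\,W^n(x_1,\dots,x_K),\qquad x_i\in\mathcal X_i^n,$$
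has two outputs that do not commute.

*Proof.* Suppose otherwise, and put $\Psi_n(x,x')=W^n(x)W^n(x')$. For all $n\le2^K$ and all $x_i,x_i'$,
$$0=[V(x_i),V(x_i')]=\sum_{(x_j,x_j')_{j\ne i}}\ \prod_{j\ne i}Q_j(x_j)Q_j(x_j')\,\big(\Psi_n-\Psi_n\circ\pi_{\{i\}}\big)(x,x').$$
The right side is a homogeneous quadratic polynomial in each $Q_j$. It vanishes for all probability vectors, so it vanishes identically. Its coefficients, symmetrized in every pair $(x_j,x_j')$ with $j\ne i$, are therefore zero.

Regard $\Psi$ as a vector in the space of operator-valued functions on $\mathcal X^2$. Then $\Psi_n\circ\pi_S=(\Psi\circ\pi_S)^{\otimes n}$, and we have shown that
$$\sum_{S\not\ni i}(\Psi\circ\pi_S)^{\otimes n}-\sum_{S\ni i}(\Psi\circ\pi_S)^{\otimes n}=0,\qquad 1\le n\le2^K.$$
The vectors $\Psi\circ\pi_S$ are nonzero because $\Psi(x,x)\ne0$. Choose a linear functional that takes distinct nonzero values on the distinct vectors among them, and apply its $n$-th tensor power. By the Vandermonde determinant, the total coefficient of each distinct vector is zero.

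However, no classical set contains $i$. The coefficient of $\Psi$ is therefore the number of classical sets, which is positive because $\emptyset$ is classical. This is a contradiction. ∎

**Remark 3.4 (Examples).** Let $\omega_0,\omega_1$ be noncommuting states and let $x,y$ be bits.

1. For $W(x,y)=|x\rangle\langle x|\otimes\omega_y$, only the first sender is exposed.
2. For $W(x,y)=|x\oplus y\rangle\langle x\oplus y|\otimes\omega_y$, neither sender is exposed, since every nonempty exchange changes $\Psi((0,0),(1,1))$. Yet for each fixed $y$ the first sender has a noiseless classical channel.
3. For $W(0,y)=\mathbb 1/\dim\mathcal H$ and $W(1,y)=\omega_y$, the first sender is not exposed, but Lemma 3.3 needs $n>1$.

## 4 Message Identification

**Definition 4.1 (ID-code).** An ID-code of length $k$ consists of distributions $P^i_{m_i}$ on $\mathcal X_i^k$, for $m_i\in[M_i]$, and tests $I_m$ indexed by $m=(m_1,\dots,m_K)$. Let $\rho_m$ be the output of $W^k$ for the input distribution $\prod_iP^i_{m_i}$. The two errors are
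$$e_1=\max_m\operatorname{tr}(\mathbb 1-I_m)\rho_m,\qquad e_2=\max_{m\ne m'}\operatorname{tr}I_{m'}\rho_m.$$
The code is *simultaneous* if every $I_m$ is a sum of elements of one common POVM. This includes the simultaneous codes of [5].

**Definition 4.2 (Hiding ID-code).** An ID-code is *$(\Lambda,\epsilon)$-hiding* if, for every sender $i$ and every choice of the other senders' messages, there is a state $\sigma$ such that every POVM $F$ on $\mathcal H^{\otimes k}$ satisfies
$$\#\{m_i:d_F(\rho_m,\sigma)>\epsilon\}\le\Lambda.$$

The measurement may be collective, and it may depend on the code and on the other senders' messages. The senders share no randomness with each other or with the receiver.

**Remark 4.3.** Hiding depends only on the encoders and passes to subcodes. The common POVM of a simultaneous code satisfies $d_F(\rho_m,\rho_{m'})\ge2(1-e_1-e_2)$ for $m\ne m'$. Hence, whatever new tests are chosen, a simultaneous subcode of a $(\Lambda,\epsilon)$-hiding code with $e_1+e_2<1-\epsilon$ has at most $\Lambda+1$ messages per sender.

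**Definition 4.4 (Capacity regions).** The region $C_{\rm id}(W)$ consists of those $R\in[0,\infty)^K$ such that, for all $\epsilon,\delta>0$ and all large $k$, some ID-code has $e_1,e_2\le\epsilon$ and
$$\log M_i\ge\lfloor2^{k(R_i-\delta)}\rfloor\quad\text{for all }i.\tag{2}$$
The region $C^{\rm hid}_{\rm id}(W)$ is defined by requiring in addition that the codes be $(\Lambda,\epsilon)$-hiding, with $\Lambda$ independent of $k$.

The integer part in (2) allows a sender of rate zero to have a single message.

**Theorem 4.5.** For every DM-CQ-MAC,
$$C^{\rm hid}_{\rm id}(W)=C^\circ(W).$$

**Theorem 4.6 (Number of visible messages).** Let $W$ be a DM-CQ-MAC.

(a) For every $\gamma>0$ there are $c,\lambda_0>0$ with the following property. For $0<\lambda\le\lambda_0$, $R\in C^\circ(W)$, $\delta>0$ and all large $k$, there is a $(\lambda^{-1-\gamma},\lambda^c)$-hiding ID-code satisfying (2), $e_1\le\lambda^c$ and $e_2\le\lambda$.

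(b) Every $(\Lambda,\epsilon)$-hiding ID-code with $\epsilon<1/2$, $e_1\le1/16$ and $e_2\le\lambda$ satisfies
$$\Lambda\ge\min\{\max_iM_i,\ \lfloor1/(32\lambda)\rfloor\}-1.$$

**Theorem 4.7 (Rate and reliability for one sender).** Let $W$ be a CQ channel, write $M=M_1$, and let $R,E>0$. The following are equivalent.

1. Some $p$ satisfies $R+2E\le\chi(p)$ and $E\le\chi(p)-I_{\rm acc}(p)$.
2. For all $\epsilon,\delta>0$ and all large $k$, there is a $(2^{kE},\epsilon)$-hiding ID-code satisfying (2), $e_1\le\epsilon$ and $e_2\le2^{-k(E-\delta)}$.
3. The same holds with $(\epsilon M,\epsilon)$-hiding in place of $(2^{kE},\epsilon)$-hiding.

**Remark 4.8 (Superactivation).** The first sender is exposed on the classical channel $(x,y)\mapsto x\oplus y$. It is also exposed on the channel $(x',y')\mapsto\omega_{y'}$, which ignores its input. The product of these channels contains the second example of Remark 3.4, by taking $y'=y$. The first sender thus has hiding capacity zero on each factor and one on their product.

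## 5 Proof of Achievability

We first construct codes for one sender. A quantity is called *negligible* if it is at most $2^{-cr}$ for some $c>0$ and all large $r$.

Fix a CQ channel $V$ and a distribution $p$. Write $\chi=\chi(p)$ and $a=I_{\rm acc}(p)$, and suppose that $0<\eta<h<\chi-a$. Put
$$L=\lceil2^{r(\chi-h)}\rceil,\quad T=\lceil2^{r(h+\eta)}\rceil,\quad\mu=\tfrac12\,2^{-r(h-\eta)},\quad\bar\tau=(pV)^{\otimes r}.$$
A *random list* consists of $L$ independent words $X_1,\dots,X_L$ with law $p^{\otimes r}$. Its output is $\tau=\frac1L\sum_lV^r(X_l)$.

**Lemma 5.1 (Random lists).** For large $r$ there is a test $G$, depending on the list, such that $\operatorname{tr}G\bar\tau\le\mu$ always and $\mathbb E\operatorname{tr}(\mathbb 1-G)\tau$ is negligible. Moreover, for $T$ independent lists,
$$\Phi=\sup_F\frac1T\sum_{t=1}^Td_F(\tau_t,\bar\tau)$$
has negligible expectation.

*Proof.* We may assume that $p$ has full support and that $pV$ is invertible on a space of dimension $d$. The function
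$$\psi(\theta)=\log\sum_xp(x)\operatorname{tr}V(x)^{1+\theta}(pV)^{-\theta}$$
satisfies $\psi(0)=0$ and $\psi'(0)=\chi$. Throughout, $\theta\in(0,1)$ is a sufficiently small constant.

*Step 1: the test.* Put $b=2^{r(\chi-\eta/4)}$, $\kappa=2^{-r\eta/4}$ and $S_x=\{V^r(x)>b\bar\tau\}$. Then $\operatorname{tr}S_x\bar\tau\le1/b$. By Lemma 2.4(c),
$$\mathbb E\operatorname{tr}(\mathbb 1-S_{X_1})V^r(X_1)\le b^\theta2^{r\psi(-\theta)},$$
which is negligible. Let $\Sigma=\sum_lS_{X_l}$ and $G=\Sigma(\Sigma+\kappa\mathbb 1)^{-1}$. Inversion reverses the operator order, so for every $l$,
$$\mathbb 1-G\le\kappa(S_{X_l}+\kappa\mathbb 1)^{-1}\le\mathbb 1-S_{X_l}+\kappa\mathbb 1.$$
Thus $\mathbb E\operatorname{tr}(\mathbb 1-G)\tau$ is negligible. Since $G\le\Sigma/\kappa$, we also have $\operatorname{tr}G\bar\tau\le L/(b\kappa)\le\mu$ for large $r$.

*Step 2: truncating the output.* We use Hayashi's pinching estimate [22]. Let a hat denote pinching with respect to $\bar\tau$, which has $v\le(r+1)^d$ eigenspaces. Put
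$$\beta=2^{r(h+\eta/2)},\qquad\Pi=\mathbb 1-\{\hat\tau>\beta\bar\tau\},\qquad\tau'=\Pi\tau\Pi.$$
The projection $\Pi$ commutes with $\hat\tau$ and $\bar\tau$. Hence
$$\tau'\le v\beta\bar\tau,\qquad\operatorname{tr}\tau(\mathbb 1-\Pi)\le\beta^{-\theta}\operatorname{tr}\hat\tau^{1+\theta}\bar\tau^{-\theta}.\tag{3}$$
Write $V_1=V^r(X_1)$. Operator concavity and monotonicity of $t^\theta$ give
$$\mathbb E[\hat\tau^\theta\mid X_1]\le(\hat V_1/L+\bar\tau)^\theta\le L^{-\theta}\hat V_1^\theta+\bar\tau^\theta,$$
where the last step uses commutativity. Since $\bar\tau^{-\theta}\hat V_1\ge0$,
$$\mathbb E\operatorname{tr}\hat\tau^{1+\theta}\bar\tau^{-\theta}
=\mathbb E\operatorname{tr}\bar\tau^{-\theta}\hat V_1\hat\tau^\theta
\le1+L^{-\theta}\,\mathbb E\operatorname{tr}\hat V_1^{1+\theta}\bar\tau^{-\theta}
\le1+L^{-\theta}2^{r\psi(\theta)}.$$
The last inequality is the operator convexity of $t^{1+\theta}$. As $\beta L\ge2^{r(\chi+\eta/2)}$, the expectation of $\operatorname{tr}\tau(\mathbb 1-\Pi)$ is negligible. By Lemma 2.4(d), the operator $N=\mathbb E|\tau-\tau'|$ has negligible trace.

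*Step 3: one measurement outcome.* This step is a weighted form of the Rényi multiplicativity argument used in [10]. For $e\ge0$ acting on one letter, put
$$w_x=\operatorname{tr}eV(x),\qquad\bar w=\operatorname{tr}e\,pV,\qquad g(e)=\sum_xp(x)w_x\ln(w_x/\bar w),$$
with $g(0)=0$. Then $0\le g(e)\le\bar w\ln(1/\min p)$.

Let $g^*(A)$ be the supremum of $\sum_zg(e_z)$ over all finite decompositions $A=\sum_ze_z$ with $e_z\ge0$. This function is finite, positively homogeneous and superadditive, so it is concave. Also $g^*(\mathbb 1)=a\ln2$. Take a supergradient $H$ at $\mathbb 1$. Homogeneity gives
$$\operatorname{tr}H=a\ln2,\qquad0\le g(e)\le\operatorname{tr}eH\quad\text{for all }e\ge0.$$

On $[0,1/\min p]$, Taylor's theorem gives $y^{1+\theta}\le y+\theta y\ln y+C\theta^2$, with $C$ depending only on $p$. Apply this to $y=w_x/\bar w$ and average over $x$. The resulting upper bound is at least one, so taking its $(1+\theta)$-th root does not increase it. Therefore
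$$\Big(\sum_xp(x)w_x^{1+\theta}\Big)^{1/(1+\theta)}\le\operatorname{tr}eY,\qquad Y=(1+C\theta^2)\,pV+\theta H\ge0.\tag{4}$$

Now let $e\ge0$ act on $r$ letters. Inserting positive operators in all positions but one leaves a positive functional on that position. We can thus apply (4) to one position at a time, and obtain
$$\mathbb E\big(\operatorname{tr}eV^r(X_1)\big)^{1+\theta}\le(\operatorname{tr}eY^{\otimes r})^{1+\theta}.$$
Put $y_l=\operatorname{tr}eV^r(X_l)$. Symmetrization, the inequality $\|y\|_2\le\|y\|_{1+\theta}$ and Jensen's inequality give
$$\mathbb E|\operatorname{tr}e(\tau-\bar\tau)|\le\frac2L\,\mathbb E\|y\|_2\le\operatorname{tr}eB,\qquad B=2L^{-\theta/(1+\theta)}Y^{\otimes r}.$$
We have $\log\operatorname{tr}Y=\theta a+O(\theta^2)$ and $a<\chi-h$, so $\operatorname{tr}B$ is negligible. Together with Step 2, this yields
$$\mathbb E|\operatorname{tr}e(\tau'-\bar\tau)|\le\operatorname{tr}e(B+N)\quad\text{for all }e\ge0.\tag{5}$$

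*Step 4: all outcomes at once.* Put $\Omega=\bar\tau+\mathbb E\tau'$, so that $\operatorname{tr}\Omega\le2$, and define
$$Z=\sup_{e\ge0,\ \operatorname{tr}e\Omega=1}\Big|\frac1T\sum_t|\operatorname{tr}e(\tau_t'-\bar\tau)|-\mathbb E|\operatorname{tr}e(\tau'-\bar\tau)|\Big|.$$
By Lemma 2.4(e),
$$\mathbb EZ\le\frac4T\,\mathbb E\Big\|\sum_ts_t(A_t-A_0)\Big\|,$$
where $A_t=\Omega^{-1/2}\tau_t'\Omega^{-1/2}$ and $A_0=\Omega^{-1/2}\bar\tau\Omega^{-1/2}$.

By (3), $0\le A_t\le v\beta\mathbb 1$. Moreover $\mathbb EA_t\le\mathbb 1$ and $0\le A_0\le\mathbb 1$. Hence
$$\|A_t-A_0\|\le v\beta,\qquad\mathbb E(A_t-A_0)^2\le2\mathbb EA_t^2+2A_0^2\le4v\beta\mathbb 1.$$
Since $v\beta/T\le v2^{-r\eta/2}$ and the dimension is $d^r$, Lemma 2.4(f) shows that $\mathbb EZ$ is negligible.

Finally, apply (5) and the definition of $Z$ to each element of a POVM, and sum over the outcomes. This gives
$$\Phi\le\operatorname{tr}(B+N)+2Z+\frac1T\sum_t\|\tau_t-\tau_t'\|_1.$$
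Every term has negligible expectation. ∎

**Lemma 5.2 (Hiding codes for one sender).** Suppose in addition that $R>0$ and $R+2h\le\chi$. There is $c>0$ such that, for all large $r$, some ID-code of length $r$ for $V$, with $M=\lceil2^{2^{rR}}\rceil$ messages and outputs $\tau_m$, satisfies
$$e_1\le2^{-cr},\qquad e_2\le2^{-r(h-\eta)},\qquad\frac1T\sum_{m\in A}d_F(\tau_m,\bar\tau)\le2^{-cr}$$
for every POVM $F$ and every set $A$ of $T$ messages. In particular, the code is $(T-1,2^{-cr})$-hiding.

*Proof.* Draw $2M$ independent lists. Encode message $m$ by a uniformly chosen entry of list $m$, and use its test $G_m$ from Lemma 5.1. Note that $L\ge2^{r(R+h)}$.

Given list $m$, the quantity $\operatorname{tr}G_m\tau_{m'}$ for $m'\ne m$ is an average of $L$ independent variables in $[0,1]$ with mean at most $\mu$. It exceeds $2\mu$ with probability at most $\exp(-\mu L/3)$. Since $\mu L\ge\frac122^{r(R+\eta)}$, with probability tending to one this happens for no pair.

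For a fixed set of $T$ lists, changing one word changes $\Phi$ by at most $2/(TL)$. With $\zeta=2^{-rh/4}$, the bounded differences inequality gives
$$\Pr(\Phi>\mathbb E\Phi+\zeta)\le\exp(-\zeta^2TL/2).$$
There are at most $(2M)^T$ such sets, and $\zeta^2L\ge2^{r(R+h/2)}$. With probability tending to one, all of them satisfy $\Phi\le\mathbb E\Phi+\zeta$.

With probability at least $1/2$, the average error of the first kind is at most twice its expectation. Fix a realization with all three properties, and keep the $M$ messages with the smallest errors of the first kind. ∎

*Proof of Theorem 4.6(a).* For every sender $i$ that is not exposed, take $n_i$ and the channel $V_i$ from Lemma 3.3. Let $p_i$ be uniform on two inputs with noncommuting outputs. By Lemma 2.4(a), we can choose $h_i,\eta_i$ with
$$0<\eta_i<h_i<\min\{\chi(p_i)-I_{\rm acc}(p_i),\ \chi(p_i)/2\},\qquad\frac{h_i+\eta_i}{h_i-\eta_i}<1+\gamma.$$
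Apply Lemma 5.2 at rate $\chi(p_i)-2h_i$ and length
$$r_i=\Big\lceil\frac{\log(4/\lambda)}{h_i-\eta_i}\Big\rceil.$$
Keep $T_i=\lceil2^{r_i(h_i+\eta_i)}\rceil$ messages, called *tags*, with outputs $\tau^i_t$ and tests $G^i_t$.

For small $\lambda$ we have $4/\lambda\le T_i\le\lambda^{-1-\gamma}$, and the tags have error of the second kind at most $\lambda/4$. The other two bounds in Lemma 5.2 are at most $\epsilon_0=\lambda^{3c}$, for some $c\in(0,1/3]$ depending only on $W$ and $\gamma$. Sending a tag takes $n_ir_i$ uses of $W$, during which the other senders use their distributions from Lemma 3.3.

Let $\mathcal J=\{i:R_i>0\}$ and $\ell=\sum_{i\in\mathcal J}n_ir_i$. The number $\ell$ does not depend on $k$. For large $k$, take a transmission code of length $k-\ell$ with $\bar e\le\lambda/4$ and $L_i\ge2^{k(R_i-\delta')}$. Here $\delta'>0$ is smaller than $\delta$ and than every positive $R_i$.

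For $i\in\mathcal J$, choose $M_i=\lceil2^{L_i/T_i^2}\rceil$ functions $f^i_{m_i}:[L_i]\to[T_i]$ such that any two agree on at most a fraction $2/T_i$ of their arguments. Random functions will do for large $k$, since by Hoeffding's inequality a given pair fails with probability at most $\exp(-2L_i/T_i^2)$. For $i\notin\mathcal J$, put $M_i=1$. Then (2) holds for large $k$.

Each sender draws $u_i$ uniformly and transmits $c_i(u_i)$. The senders in $\mathcal J$ then take turns sending their tags $f^i_{m_i}(u_i)$. The outputs and tests are
$$\rho_m=\mathbb E_u\,W^{k-\ell}(c(u))\otimes\bigotimes_{i\in\mathcal J}\tau^i_{f^i_{m_i}(u_i)},\qquad
I_m=\sum_uD_u\otimes\bigotimes_{i\in\mathcal J}G^i_{f^i_{m_i}(u_i)}.$$
For small $\lambda$ we have $e_1\le\lambda/4+K\epsilon_0\le\lambda^c$. If $m_i\ne m_i'$, false acceptance requires a decoding error, a collision of tags, or the acceptance of a wrong tag. Hence
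$$\operatorname{tr}I_{m'}\rho_m\le\lambda/4+2/T_i+\lambda/4\le\lambda.$$

It remains to prove hiding, which is trivial for $i\notin\mathcal J$. Fix $i\in\mathcal J$ and the other senders' messages, and omit the index $i$ from $T,f,\tau$. We can write
$$\rho_m=\mathbb E_u\,\omega_u\otimes\tau_{f_{m_i}(u_i)},$$
with states $\omega_u$ that do not depend on $m_i$. Put $\sigma=\mathbb E_u\,\omega_u\otimes\bar\tau$.

Inserting $\omega_u$ into a POVM $F$ induces a POVM $F^u$ on the tag. Let $\phi(u,t)=d_{F^u}(\tau_t,\bar\tau)\in[0,2]$. For independent uniform $u$ and $t$, Lemma 5.2 gives $\mathbb E\phi^2\le2\epsilon_0$.

For a set $A$ of $T$ messages, put $w(u,t)=\#\{m_i\in A:f_{m_i}(u_i)=t\}$. The collision bound gives $\mathbb Ew^2\le T^{-1}(T+T^2\cdot2/T)=3$. By convexity and the Cauchy–Schwarz inequality,
$$\frac1T\sum_{m_i\in A}d_F(\rho_m,\sigma)\le\mathbb E[w\phi]\le\sqrt{6\epsilon_0}\le\lambda^c$$
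for small $\lambda$. Thus fewer than $T\le\lambda^{-1-\gamma}$ messages have $d_F(\rho_m,\sigma)>\lambda^c$. ∎

## 6 Proof of Converse

**Lemma 6.1 (Most encoders carry a transmission code).** Let $0<\kappa<1$, and let $(P_m,I_m)$ be an ID-code for one use of a CQ channel $V$ with alphabet $\mathcal A$. Suppose that $e_1,e_2\le\kappa^4/16$, and let $L,L'$ be positive integers. For all but at most $2\kappa^{-2}|\mathcal A|^{L'}$ messages $m$, a codebook of $L$ independent samples from $P_m$ can be decoded with expected average error at most $4\kappa+4L/L'$.

*Proof.* Draw $X_1,\dots,X_{L'}$ independently from $P_m$, and put
$$\tilde\rho=\frac1{L'}\sum_lV(X_l),\qquad\Delta_m=\tfrac12\,\mathbb E\|\tilde\rho-\rho_m\|_1.$$

We first count the messages with $\Delta_m\le1-\kappa$. By Lemma 2.4(c), each has a tuple in $\mathcal A^{L'}$ for which $\operatorname{tr}\sqrt{\tilde\rho}\sqrt{\rho_m}\ge\kappa$. For $m\ne m'$, inserting $I_m+(\mathbb 1-I_m)$ and applying Cauchy–Schwarz gives
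$$\operatorname{tr}\sqrt{\rho_m}\sqrt{\rho_{m'}}\le\sqrt{e_1}+\sqrt{e_2}\le\kappa^2/2.$$
If $J$ messages share a tuple, then, summing over those messages,
$$\kappa^2\le\Big\|\frac1J\sum_m\sqrt{\rho_m}\Big\|_2^2\le\frac1J+\frac{\kappa^2}2.$$
Thus $J\le2\kappa^{-2}$, which gives the stated number of exceptions.

Now suppose that $\Delta_m>1-\kappa$. Let $\Pi=\{\tilde\rho>\rho_m\}$ and $A_x=\mathbb E[\Pi\mid X_1=x]-\mathbb E\Pi$. Then $\|A_x\|\le1$ and $\mathbb EA_{X_1}=0$. By symmetry, $\mathbb E\operatorname{tr}A_{X_1}V(X_1)=\Delta_m$. Independence gives
$$0\le\mathbb E\Big(\Pi-\sum_lA_{X_l}\Big)^2=\mathbb E\Pi-L'\,\mathbb EA_{X_1}^2.$$
The tests $S_x=A_x^2$ therefore satisfy
$$\mathbb ES_{X_1}\le\mathbb 1/L',\qquad\mathbb E\operatorname{tr}S_{X_1}V(X_1)\ge\Delta_m^2>1-2\kappa.$$
Applying Lemma 2.4(b) to the tests of the $L$ codewords proves the claim. ∎

**Lemma 6.2.** For every DM-CQ-MAC, $C_{\rm id}(W)\subseteq C(W)$.

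*Proof.* Let $R\in C_{\rm id}(W)$. Fix $\kappa\in(0,1)$, and fix $\delta>0$ with $3\delta$ smaller than every positive $R_i$. Take ID-codes satisfying (2) with errors at most $\kappa^4/16$. For $R_i>0$, put
$$L_i'=\lceil2^{k(R_i-2\delta)}\rceil,\qquad L_i=\lceil2^{k(R_i-3\delta)}\rceil.$$
Fixing the other messages and averaging over their encoders gives an ID-code for sender $i$ alone. By Lemma 6.1, the fraction of tuples $m$ that are exceptional for sender $i$ is at most $2\kappa^{-2}|\mathcal X_i|^{kL_i'}/M_i$, which tends to zero. For large $k$, some $m$ is therefore exceptional for no sender of positive rate.

Draw independent codebooks of sizes $L_i$ from the distributions $P^i_{m_i}$, taking a single word when $R_i=0$. For large $k$, each sender has a decoder $D^i$, depending only on its own codebook, with expected average error at most $5\kappa$.

Apply these measurements in succession, with Kraus operators $B_i=(D^i_{u_i})^{1/2}$. For $\omega=W^k(c(u))$, telescoping gives
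$$\|(\mathbb 1-B_K\cdots B_1)\sqrt\omega\|_2\le\sum_i\|(\mathbb 1-B_i)\sqrt\omega\|_2\le\sum_i\sqrt{\operatorname{tr}(\mathbb 1-D^i_{u_i})\omega}.$$
The joint error is at most twice this sum, so its expected average is at most $2K\sqrt{5\kappa}$. Since $\kappa$ and $\delta$ can be arbitrarily small, $R\in C(W)$. ∎

**Lemma 6.3 (Exposed senders cannot hide).** Suppose that sender $i$ is exposed. Every $(\Lambda,\epsilon)$-hiding ID-code with $e_1+e_2+\epsilon<1$ has $M_i\le\Lambda+1$.

*Proof.* Take the measurement $\Pi$ of Lemma 3.2 for a classical set containing $i$. If $m$ and $m'$ differ only in position $i$, then
$$d_{\Pi^{\otimes k}}(\rho_m,\rho_{m'})=\|\rho_m-\rho_{m'}\|_1\ge2(1-e_1-e_2)>2\epsilon.$$
With the other messages fixed, at most one $m_i$ is within measured distance $\epsilon$ of any given $\sigma$. ∎

*Proof of Theorem 4.6(b).* Let $J$ be the minimum in the statement, and assume $J\ge2$. Choose $J$ tuples that differ only in the message of one sender. Lemma 2.4(b), applied to their tests, gives a POVM $F$ that decodes each of them with error at most $2e_1+4J\lambda\le1/4$. Their pairwise distances $d_F$ are at least $1>2\epsilon$. Hence at least $J-1$ of them are farther than $\epsilon$ from $\sigma$. ∎

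**Lemma 6.4.** In Theorem 4.7, statement 3 implies statement 1.

*Proof.* Take a sequence of codes as in statement 3, with $\epsilon=\epsilon_k\to0$ and $\delta=\delta_k\to0$. Fix $\eta\in(0,R/2)$ and put $d=\dim\mathcal H$.

*Step 1: reduction to nearby types.* By Lemma 2.4(a) and compactness, the input distributions can be covered by convex sets $\mathcal B_1,\dots,\mathcal B_J$, each with a POVM $F_j$ of at most $d^2$ outcomes such that
$$I(p,F_j)\ge I_{\rm acc}(p)-\eta\quad\text{for all }p\in\mathcal B_j.$$
For some $j$, at least $M/J$ encoders give probability at least $1/J$ to words whose type lies in $\mathcal B_j$. Put $F=F_j^{\otimes k}$. Among these messages keep those with $d_F(\rho_m,\sigma)\le\epsilon_k$, and condition their encoders on the type lying in $\mathcal B_j$.

For large $k$, this leaves $M'\ge M/(2J)$ messages, with encoders $P_m'$ and outputs $\rho_m'\le J\rho_m$. Their errors are at most $J\epsilon_k$ and $\lambda=J2^{-k(E-\delta_k)}$.

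Let $U$ be a uniform message of this code and let $X\sim P_U'$. Let $B$ be the channel output and $Z$ the outcome of $F$. The expected type $p$ of $X$ lies in $\mathcal B_j$. With $\bar\rho=\mathbb E\rho_U'$ and $\bar\tau=(pW)^{\otimes k}$, we have
$$I(X;B)=k\chi(p)-D(\bar\rho\|\bar\tau),\qquad I(X;Z)=kI(p,F_j)-D(F\bar\rho\|F\bar\tau),\tag{6}$$
where $F\rho$ denotes the outcome distribution. We will also use the data processing bound
$$D(\rho\|\rho')\ge(\operatorname{tr}S\rho)\log\frac1{\operatorname{tr}S\rho'}-1\tag{7}$$
for tests $S$.

*Step 2: the cost of hiding.* The test $\sum_m|m\rangle\langle m|\otimes I_m$ accepts the joint state of $U$ and $B$ with probability $1-o(1)$. It accepts the product of the marginals with probability at most $\lambda+1/M'$. By (7),
$$I(U;B)\ge kE-o(k).\tag{8}$$

Put $q_m=F\rho_m'$ and $q=F\sigma$. Then $\sum_z(q_m(z)-Jq(z))_+\le J\epsilon_k$, so the event $\{q_m>2Jq\}$ has $q_m$-probability at most $2J\epsilon_k$. Let $q'$ be the equal mixture of $q$ and the uniform distribution. It follows that
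$$I(U;Z)\le\mathbb ED(q_U\|q')\le\log(4J)+2J\epsilon_k\log(2d^{2k})=o(k).$$
The chain rule, data processing and (6) give
$$I(U;B)-I(U;Z)\le I(X;B)-I(X;Z)\le k\big(\chi(p)-I(p,F_j)\big).$$
Consequently,
$$E\le\chi(p)-I_{\rm acc}(p)+\eta+o(1).\tag{9}$$

*Step 3: the rate.* Put $L=\lceil2^{k(R-2\eta)}\rceil$. Generate $X$ by drawing a list $\mathcal L$ of $L$ independent samples from $P_U'$ and selecting the entry with a uniform index $N$. By (6) and the chain rule,
$$k\chi(p)\ge I(X;B)=I(U;B)+I(\mathcal L;B\mid U)+I(N;B\mid U,\mathcal L).\tag{10}$$
The first term is bounded by (8).

For the second term, let $\tilde\rho$ be the average output of the list. Let $U'$ be a conditionally independent copy of $U$ given $\mathcal L$. Then
$$I(\mathcal L;B\mid U)=\mathbb ED(\tilde\rho\|\rho'_U)=\mathbb ED(\tilde\rho\|\rho'_{U'}).$$
There are at most $|\mathcal X|^{kL}$ lists, so $\Pr(U=U')\le|\mathcal X|^{kL}/M'=o(1)$. When $U\ne U'$, apply (7) with $S=I_U$, for which $\operatorname{tr}I_U\rho'_{U'}\le\lambda$. Since $\mathbb E\operatorname{tr}I_U\tilde\rho=1-o(1)$, the second term is at least $kE-o(k)$.

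For the third term, apply Lemma 6.1 with $L'=\lceil2^{k(R-\eta)}\rceil$ and any fixed $\kappa\in(0,1)$. Only $o(M')$ messages are exceptional. Given $U$ and $\mathcal L$, the index $N$ can thus be decoded with error at most $4\kappa+o(1)$. As $\kappa$ is arbitrary, Fano's inequality bounds the third term below by $k(R-2\eta)-o(k)$.

Substitution in (10) gives
$$R+2E\le\chi(p)+2\eta+o(1),$$
with the same $p$ as in (9). Let $k\to\infty$ and then $\eta\to0$, passing to convergent subsequences of the distributions. Continuity of $\chi$ and $I_{\rm acc}$ gives statement 1. ∎

## 7 Equality of the Regions

*Proof of Theorem 4.7.* Assume statement 1. It suffices to consider $\delta<\min\{R,E\}$. Apply Lemma 5.2 with $r=k$, $h=E-\delta/2$ and $\eta=\delta/2$. The resulting code has negligible $e_1$, has $e_2\le2^{-k(E-\delta)}$, and has $T-1\le2^{kE}$. This proves statement 2.

Statement 2 implies statement 3 because $M$ is doubly exponential in $k$. Lemma 6.4 completes the cycle. ∎

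*Proof of Theorem 4.5.* We have
$$C^\circ(W)\subseteq C^{\rm hid}_{\rm id}(W)\subseteq\{R\in C_{\rm id}(W):R_i=0\text{ for every exposed }i\}\subseteq C^\circ(W).$$
The first inclusion follows from Theorem 4.6(a), the second from Lemma 6.3, and the third from Lemma 6.2. ∎
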